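# THE OPTIMAL APPROXIMATION FACTOR IN LOW-RANK TOURNAMENT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Leaderboards can complete a table of pairwise comparisons by fitting a low-rank matrix of logits. Real tournaments are only approximately low rank, so guarantees for such fits multiply the approximation error by some factor. For the DISC-$k$ model, the available factor on the squared error grows linearly in $k$ and exponentially in the logit range. We determine the smallest factor that any estimator can achieve against the best low-rank approximation. It is the value of a scalar variational problem, does not depend on $k$, and is attained up to any $\varepsilon>0$ with a sampling term free of logarithms. In sparse designs it always exceeds one. We find its order for every logit range and every number of votes per pair. For fixed designs, we give a convex estimator that improves both terms of the DISC-$k$ bound under the same statistical assumptions. A matching lower bound shows that its factor has the best order compatible with its sampling error.

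## 1 INTRODUCTION

Preference leaderboards rank models from noisy votes on some of the possible pairs. Ranking rules that respond to cycles, such as maximal lotteries and quantal response equilibrium (QRE), need the whole comparison matrix. The DISC-$k$ model supplies it by assuming that the logits have rank at most $2k$ (Bertrand et al., 2023). This assumption is rarely exact, and the structure it omits can distort the fit of the structure it keeps. We ask: *By how much must an estimator amplify the error of the best low-rank approximation?*

The main theorem of Anonymous (2026) gives one answer. For $M$ models with $N$ votes on every pair, it bounds the squared Frobenius error by a constant times
$$\frac{k}{\gamma^2}B_k^2+\frac{kM\log M}{N\gamma^2}.$$
Here $B_k$ is an approximation error, $\alpha$ bounds the logits, and $\gamma\asymp e^{-\alpha}$ is the smallest curvature of the logistic loss. When entries are observed with additive noise, the factor on the approximation error can be one (Koltchinskii et al., 2011).

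Votes behave differently. Suppose a block of logits equals a common level plus independent perturbations. With $N$ votes per pair, the data reveal only the first $N$ moments of the win rate. Different levels can therefore produce identically distributed votes, however large the block is. We show that this obstruction alone determines the optimal factor.

Our contributions are: **(i) The exact factor.** We identify the optimal factor $K_p$ when each pair is observed with probability $p$, with no restricted strong convexity assumption (Theorem 1). **(ii) Its dependence on repeated votes.** We show that $K_p\asymp\Phi(1/(N^2\gamma))$, where $\Phi(x)=1+x/\log^2(e+x)$ (Theorem 2). **(iii) A convex estimator for fixed designs.** We improve the theorem of Anonymous (2026) for every design it covers (Theorem 3). In the complete design, a factor of smaller order is impossible without a larger sampling term (Theorem 4).

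### 1.1 Related Work

**Estimating non-transitive comparisons.** Our starting point is Theorem 1 of Anonymous (2026). Lee & Chen (2026) obtain minimax rates for win probabilities when the antisymmetric logit matrix lies in a nuclear-norm ball. Their bound depends on the radius of the ball, whereas ours depend on the distance to low rank.

**Oracle inequalities for matrix completion.** Davenport et al. (2014) introduced one-bit completion. Leading constant one is known for Kullback–Leibler risk (Lafond, 2015) and for excess logistic risk (Alquier et al., 2019). These are the closest results on misspecification. Converting them to squared logit error through the curvature bounds costs a factor $1/(4\gamma)$ for every $N$. Our factor has smaller order already at $N=1$, and it decreases to one as $N$ grows. Sampling terms without logarithms are known for additive noise (Klopp, 2015; Liu & Weng, 2024).

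**Approximation factors and information.** Bousquet et al. (2019) determine the optimal factor in density estimation. Our variational problem involves the mean-square error under perfect privacy of Rassouli & Gündüz (2017). Our upper bound borrows the information-ratio argument of Russo & Van Roy (2016) and its combination with minimax duality, as in Lattimore & Szepesvári (2019). Our lower bounds use moment matching (Lepski et al., 1999; Wu & Yang, 2016).

## 2 PROBLEM SETTING AND BACKGROUND

**Setup:** Let $M\ge2$, $\alpha>0$, $\sigma(u)=(1+e^{-u})^{-1}$ and $\gamma=\sigma'(\alpha)$. Let $\mathbb B$ be the set of antisymmetric $M\times M$ matrices with entries in $[-\alpha,\alpha]$. We assume $\Theta^\star\in\mathbb B$ throughout. Votes are independent, and $i$ beats $j$ with probability $\sigma(\Theta^\star_{ij})$. Pairs are written $e=(i,j)$ with $i<j$, and $W_e$ counts the wins of $i$.

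The constants $c,C>0$ are absolute unless stated otherwise. The function $\Phi$ is increasing and satisfies $\Phi(sx)\le s\Phi(x)$ for $s\ge1$.

**Measuring approximation:** For $1\le k\le M/2$, the DISC-$k$ class is $\mathbb D_k=\{L\in\mathbb B:\operatorname{rank}L\le2k\}$. Let $\Theta_k^\dagger$ minimize the population logistic loss over $\mathbb D_k$. Then
$$\varsigma_k:=\min_{\operatorname{rank}L\le2k}\|L-\Theta^\star\|_F\ \le\ b_k:=\min_{L\in\mathbb D_k}\|L-\Theta^\star\|_F\ \le\ B_k:=\|\Theta_k^\dagger-\Theta^\star\|_F.$$
The first minimum is attained at an antisymmetric matrix, by truncating the real Schur form.

**Designs:** In the *$(p,N)$ design*, each pair is observed independently with probability $p$ and then receives $N$ votes. The case $p=1$ is the complete balanced design. A *fixed design* has an arbitrary pair set $\mathcal E$, counts $N_e\ge1$, and weights $q_e>0$ summing to one. We write $\|X\|_q^2=\sum_{e\in\mathcal E}q_eX_e^2$.

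**The existing guarantee.** Given $L\in\mathbb D_k$, fix an orthogonal projector $\Pi$ of rank $2k$ whose range contains that of $L$. Put $\Upsilon''=(I-\Pi)\Upsilon(I-\Pi)$ and $\Upsilon'=\Upsilon-\Upsilon''$. *Restricted strong convexity (RSC)* holds at $L$ with constant $\nu>0$ if
$$\|\Upsilon\|_q^2\ge\tfrac\nu2\|\Upsilon\|_F^2\quad\text{for all }\Upsilon\in2\mathbb B\text{ with }\|\Upsilon''\|_*\le3\|\Upsilon'\|_*.$$
Testing any nonzero $\Upsilon=\Pi\Upsilon\Pi$ shows that $\nu\le q_{\max}$.

Under RSC at $\Theta_k^\dagger$, Anonymous (2026) analyze the global minimizer of a rank-constrained logistic loss, with a penalty tuned using $B_k$. With probability at least $1-\delta$, it satisfies
$$\|\widehat\Theta-\Theta^\star\|_F\le\Big(1+\frac{3q_{\max}\sqrt k}{\gamma\nu}\Big)B_k+\frac{12\sqrt k}{\gamma\nu}\zeta_\delta,\tag{1}$$
where $\Lambda=\log(2M/\delta)$ and
$$\zeta_\delta=\Big(2\Lambda\max_i\sum_j\frac{q_{ij}^2\sigma'(\Theta^\star_{ij})}{N_{ij}}\Big)^{1/2}+\frac23\Lambda\max_e\frac{q_e}{N_e}.$$
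Sums over $j$ run over the observed opponents of $i$.

## 3 CHARACTERIZING THE APPROXIMATION FACTOR

We first treat the $(p,N)$ design, where the matrix problem reduces to a problem about one pair. Proofs are in Appendices A and B.

**A scalar problem.** Let $(U,\theta)$ have any law on $[-\alpha,\alpha]^2$. Given $(U,\theta)$, draw $W\sim\operatorname{Bin}(N,\sigma(\theta))$. We think of $\theta$ as a true logit and of $U$ as its low-rank approximation. Call $U$ *hidden* if it is independent of $W$. Equivalently, $\mathbb E[\sigma(\theta)^j\mid U]$ is constant for each $j\le N$. For $p\in[0,1]$, define
$$v_p=(1-p)\operatorname{Var}\theta+p\,\mathbb E\operatorname{Var}(\theta\mid W),\qquad K_p=\sup_{U\text{ hidden}}\frac{v_p}{\mathbb E(\theta-U)^2}.\tag{2}$$
The supremum is over joint laws with nonzero denominator. The numerator is the Bayes error for $\theta$ when $W$ is shown with probability $p$. Thus $K_p$ depends only on $p$, $N$ and $\alpha$.

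**Theorem 1 (Optimal approximation factor).** *Fix $N\ge1$ and $\alpha>0$.*

(i) Achievability. *For each $\varepsilon>0$ there is $C_{N,\alpha,\varepsilon}<\infty$ with the following property. For every $M\ge2$ and $p\in(0,1]$, some estimator in the $(p,N)$ design satisfies*
$$\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2\le\min_k\Big\{(K_p+\varepsilon)\,\varsigma_k^2+C_{N,\alpha,\varepsilon}\frac{kM}{p}\Big\}\quad\text{for all }\Theta^\star\in\mathbb B.\tag{3}$$

(ii) Optimality. *Let $p\in[0,1]$ and $0\le K<K_p$. There is $c'>0$, independent of $M$, such that every estimator in a $(p',N)$ design with $|p'-p|\le c'$ satisfies*
$$\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2\ge Kb_1^2+c'M^2\quad\text{for some }\Theta^\star\in\mathbb B.$$

The estimator in (i) needs neither $k$ nor the approximation error, and $p$ may be arbitrarily small. Since $\varsigma_k\le b_k\le b_1$, part (ii) excludes every smaller factor for both benchmarks and every $k$, even with an arbitrary $o(M^2)$ remainder.

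**The role of repeated votes.** We next evaluate (2).

**Theorem 2 (Size of the optimal factor).**

(i) Order. *For all $N,\alpha,p$,*
$$c\,\Phi\Big(\frac1{N^2\gamma}\Big)\le K_p\le C\,\Phi\Big(\frac1{N^2\gamma}\Big).$$

(ii) Convergence to one. *With $\omega=\log\coth(\alpha/4)$,*
$$1<K_0\le\coth^2\big(2\lceil N/2\rceil\omega\big),\qquad\limsup_{N\to\infty}(K_0-1)^{1/N}=\tanh^2(\alpha/4).$$

(iii) One vote per pair. *If $N=1$, then for every $p$,*
$$K_p=1+\sup_\mu\frac{\big(\mathbb E_\mu\theta-\sigma^{-1}(\mathbb E_\mu\sigma(\theta))\big)^2}{\operatorname{Var}_\mu\theta},$$
*where $\mu$ ranges over nondegenerate laws on $[-\alpha,\alpha]$.*

With one vote per pair and large $\alpha$, the factor has order $e^\alpha/\alpha^2$, and observing more pairs does not reduce it. The factor stays bounded exactly when $N\gtrsim e^{\alpha/2}$. This is the square root of the number of votes needed to see one upset in the most lopsided pair. In sparse designs, no finite $N$ gives factor one.

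## 4 ESTIMATING FROM A FIXED DESIGN

Theorem 1 obtains its estimator by minimax duality. We now give an explicit convex estimator in the setting of (1). Proofs are in Appendix C.

**Loss.** For a pair with $N$ votes, put $x=1/(N\gamma)$ and
$$Y(w)=\log\frac{w+1+N\gamma}{N-w+1+N\gamma},\qquad F(u)=\mathbb E\,Y\big(\operatorname{Bin}(N,\sigma(u))\big).$$
With $g(u)=1-\sigma(u)^N$, define
$$\chi(u,z)=2\sqrt x\,\frac{z-g(u)}{\sqrt{g(u)}}.\tag{4}$$
The loss is $\ell_N(u,W)=\int_0^u\phi_N(v,W)\,dv$, where
$$\phi_N(u,W)=4\big(F(u)-Y(W)\big)+\mathbf 1_{\{x>1\}}\big[\chi(u,\mathbf 1_{\{W<N\}})-\chi(-u,\mathbf 1_{\{W>0\}})\big].\tag{5}$$
The first term matches a smoothed empirical logit to its expectation. The second acts like the exponential loss of boosting (Friedman et al., 2000) on the event that one model wins every vote. It supplies curvature where upsets are rare.

**Estimator.** Let $\mathcal J(\Theta)=\sum_eq_e\ell_{N_e}(\Theta_e,W_e)+\lambda\|\Theta\|_*$. For a slack $\Delta\ge0$, take
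$$\widehat\Theta\in\arg\min\Big\{\|\Theta\|_*:\ \Theta\in\mathbb B,\ \mathcal J(\Theta)\le\min_{\mathbb B}\mathcal J+\Delta\Big\}.\tag{6}$$
Both minimizations are convex.

**Finite-sample guarantee.** With $x_e=1/(N_e\gamma)$, set $\bar\Phi=\Phi(\max_ex_e)$ and
$$\zeta=\Big(\max_i\sum_jq_{ij}^2x_{ij}\Big)^{1/2}+\max_eq_e\big(\sqrt{x_e\Lambda}+x_e\Lambda\big).$$

**Theorem 3 (Error of the convex fit).** *There are absolute constants $C_0,C_1$ such that the following holds with $\lambda=C_0\zeta$ and $\delta\in(0,1)$. Suppose RSC holds at $L\in\mathbb D_k$ with constant $\nu$, and write $B=\|L-\Theta^\star\|_F$. If $\Delta\ge\Delta_0:=C_1(\bar\Phi q_{\max}B^2+k\zeta^2/\nu)$, then $\|\widehat\Theta-\Theta^\star\|_F\le B+4\sqrt{\Delta/\nu}$ with probability at least $1-\delta$. At $\Delta=\Delta_0$, this gives*
$$\|\widehat\Theta-\Theta^\star\|_F\le C\sqrt{\frac{\bar\Phi\,q_{\max}}{\nu}}\,B+C\frac{\sqrt k\,\zeta}{\nu}.\tag{7}$$
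*If every pair is observed, (7) holds with the same probability for $\Delta=0$ and $\nu=q_{\min}$.*

To compare with (1), take $L=\Theta_k^\dagger$. Since $\sigma'(\Theta^\star_e)\ge\gamma$, we have $\zeta\le\frac32\zeta_\delta/\gamma$. Also $\bar\Phi\le2/\gamma$. Hence neither term of (7) exceeds its counterpart in (1) by more than an absolute constant. The multiplier $\sqrt k\,q_{\max}/(\gamma\nu)$ drops to at most $C\sqrt{q_{\max}/(\gamma\nu)}$, and it drops further with repeated votes. The QRE ordering certificate of Anonymous (2026) uses only a Frobenius radius, so it holds with (7) as well.

In the complete balanced design, take uniform weights, $\Delta=0$ and $\delta=M^{-2}$. The failure event adds at most $4\alpha^2$ to the risk. For $M\ge M_0(N,\alpha)$, we obtain
$$\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2\le C\min_k\Big\{\Phi\Big(\frac1{N\gamma}\Big)b_k^2+\frac{kM}{N\gamma}\Big\},\tag{8}$$
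with no knowledge of $k$ or $b_k$.

Table 1: Squared-error guarantees in the complete balanced design for large $M$. The second row is the conversion from Kullback–Leibler risk described in Section 1.1; the original result concerns rectangular matrices with randomly sampled entries.

| Result | Approximation term | Sampling term |
|---|---|---|
| Anonymous (2026) | $Ck\gamma^{-2}B_k^2$ | $CkM\log M/(N\gamma^2)$ |
| From Lafond (2015) | $(4\gamma)^{-1}b_k^2$ | $CkM\log M/(N\gamma^2)$ |
| Theorem 3 | $C\Phi(1/(N\gamma))\,b_k^2$ | $CkM/(N\gamma)$ |
| Theorem 1 | $(K_1+\varepsilon)\,\varsigma_k^2$ | $C_{N,\alpha,\varepsilon}\,kM$ |

**The cost of a smaller factor.** Bound (8) has $N$ where Theorem 2 has $N^2$. No estimator with the sampling term of (8) can avoid this.

**Theorem 4 (Approximation against sampling).** *Fix $N$, $\alpha$, $K\ge0$ and $\Gamma\ge1$. Suppose that for all large $M$, some estimator in the $(1,N)$ design satisfies*
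$$\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2\le Kb_k^2+\Gamma\frac{kM}{N\gamma}\quad\text{for all }k\text{ and all }\Theta^\star\in\mathbb B.$$
*Then*
$$K\ge c\,\Phi\Big(\frac1{N\gamma\min\{N,\log(e\Gamma)\}}\Big).$$

For bounded $\Gamma$, this matches (8). When $N^2\gamma\le1$, a factor of the order of $K_1$ requires $\log(e\Gamma)\gtrsim N$. A large constant in (3) is therefore unavoidable.

## 5 CONCLUSION

The cost of fitting a low-rank model to a misspecified tournament is set by what $N$ votes can hide about one logit. This gives the exact optimal factor in random and complete designs. A change of loss improves the DISC-$k$ guarantee for every fixed design.

The results have limits. The estimator of Theorem 1 is not efficient and its sampling constant is not explicit. We do not know whether $K_p$ is attainable in polynomial time at that sampling rate. With missing pairs, tuning (6) requires bounds on $B$, $k$ and $\nu$. Neither estimator need output a matrix of rank $2k$. Finally, our lower bounds concern the best Frobenius approximation, and we make no optimality claim for the larger benchmark $B_k$.

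## A THE OPTIMAL FACTOR: STATEMENTS AND PROOFS

### A.1 Proof sketch of the main theorem

Definition (2) controls the Bayes error when $U$ is exactly independent of $W$. Lemma 2 extends this control to every law, at a cost proportional to the mutual information $I(U;W)$. We apply it to one pair at a time, with $U$ an entry of a quantized low-rank approximation. The information terms sum to at most the entropy of the quantization. Quantizing around a pilot estimate keeps that entropy of order $kM$. Standard facts are collected in Appendix D.

### A.2 The scalar problem

**Lemma 1 (Basic properties).** *We have $1\le K_1\le K_p\le K_0\le\coth^2(2\lceil N/2\rceil\omega)$, and $K_p$ is continuous in $p$. If $U$ is hidden and $\mathbb E(\theta-U)^2=0$, then $\operatorname{Var}\theta=0$.*

*Proof.* **Step 1 (lower bound).** Take $U=0$ and $\theta=\pm\epsilon$ with equal probabilities. Then $\mathbb E[\theta\mid W]=O(\epsilon^2)$, and letting $\epsilon\to0$ gives $K_1\ge1$. Also $v_p$ is nonincreasing in $p$.

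**Step 2 (a polynomial close to the logit).** Let $m=2\lceil N/2\rceil$, $a=\tanh(\alpha/2)$ and $A=2\sigma(u)-1$. With $T_m$ the Chebyshev polynomial, define $f$ by
$$f'(u)=1-T_m(A/a)/T_m(1/a).$$
The right side vanishes at $A=\pm1$, and $dA/du=(1-A^2)/2$. So $f$ is a polynomial in $\sigma(u)$ of degree at most $m-1\le N$. Since $1/a=\cosh\omega$, the map $u\mapsto u-f(u)$ is $1/\cosh(m\omega)$-Lipschitz on $[-\alpha,\alpha]$.

**Step 3 (upper bound).** If $U$ is hidden, then $\mathbb E[f(\theta)\mid U]$ is constant. Hence
$$\operatorname{Var}\mathbb E[\theta\mid U]\le\operatorname{Var}(\theta-f(\theta))\le\operatorname{Var}\theta/\cosh^2(m\omega).$$
It follows that $\mathbb E(\theta-U)^2\ge\mathbb E\operatorname{Var}(\theta\mid U)\ge\tanh^2(m\omega)\operatorname{Var}\theta$. This proves the bound on $K_0$ and the last claim. Finally, $|v_p-v_{p'}|\le|p-p'|\operatorname{Var}\theta$ gives $|K_p-K_{p'}|\le K_0|p-p'|$. □

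**Lemma 2 (Information inequality).** *For every $\eta>0$ there is $V=V(N,\alpha,\eta)$ such that, for all $p\in[0,1]$ and all laws of $(U,\theta)$,*
$$v_p\le(K_p+\eta)\,\mathbb E(\theta-U)^2+V\,I(U;W).\tag{9}$$

*Proof.* **Step 1 (notation).** Write $P=\sigma(\theta)$, $I=I(U;W)$ and
$$m=\mathbb E[\theta\mid U],\quad s^2=\operatorname{Var}(\theta\mid U),\quad t=\sigma^{-1}(\mathbb E[P\mid U]),\quad\bar t=\sigma^{-1}(\mathbb EP).$$
Let $\rho$ be the total variation distance between the law of $W$ given $U$ and the law of $W$. Pinsker's inequality gives $\mathbb E\rho^2\le I/2$. Since $W/N\in[0,1]$ is unbiased for $P$, we have $|t-\bar t|\le\rho/\gamma$. Also
$$v_p\le\operatorname{Var}\theta\le\mathbb E(\theta-\bar t)^2,\qquad\mathbb Es^2\le\mathbb E(\theta-U)^2.$$

**Step 2 (one vote).** Let $N=1$. Take a law $\mu$ on $[-\alpha,\alpha]$ with mean $m_\mu$, and put $t_\mu=\sigma^{-1}(\mathbb E_\mu P)$. We claim that
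$$\mathbb E_\mu(\theta-t_\mu)^2\le K_p\operatorname{Var}_\mu\theta.\tag{10}$$
Consider an auxiliary law. With probability $1-\epsilon$, set $U=\theta=t_\mu$. Otherwise, set $U=m_\mu$ and draw $\theta\sim\mu$. Then $U$ is hidden. Both $\mathbb E\theta$ and $\mathbb E[\theta\mid W]$ equal $t_\mu+O(\epsilon)$. Thus $v_p=\epsilon\,\mathbb E_\mu(\theta-t_\mu)^2-O(\epsilon^2)$, while $\mathbb E(\theta-U)^2=\epsilon\operatorname{Var}_\mu\theta$. Letting $\epsilon\to0$ proves (10).

Return to the given law and apply (10) conditionally on $U$. This gives $\mathbb E(\theta-t)^2\le K_p\mathbb E(\theta-U)^2$. Now (9) follows from
$$\mathbb E(\theta-\bar t)^2\le(1+\eta/K_0)\,\mathbb E(\theta-t)^2+(1+K_0/\eta)\,I/(2\gamma^2).$$

**Step 3 (several votes, small variance).** Let $N\ge2$ and $w=\operatorname{Var}\theta$. The statistic $W(W-1)/(N(N-1))$ lies in $[0,1]$ and is unbiased for $P^2$. Hence
$$\gamma^2s^2\le\operatorname{Var}(P\mid U)\le\operatorname{Var}P+3\rho\le w+3\rho.$$
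Taylor's theorem gives $|\mathbb E[P\mid U]-\sigma(m)|\le s^2$, so $|m-t|\le s^2/\gamma$. Therefore $|m-\bar t|\le\gamma^{-3}(w+4\rho)$, and
$$w\le\mathbb Es^2+\mathbb E(m-\bar t)^2\le\mathbb E(\theta-U)^2+\gamma^{-6}(2w^2+16I).$$
Suppose $w\le w_0:=\gamma^6\eta/(2+2\eta)$. Rearranging gives $w\le(1+\eta)[\mathbb E(\theta-U)^2+16\gamma^{-6}I]$. Since $K_p\ge1$, this proves (9) for such laws.

**Step 4 (several votes, large variance).** Suppose no $V$ works for the laws with $w\ge w_0$. For each integer $n$, choose such a law and a $p_n$ violating (9) with $V=n$. Then $I\le\alpha^2/n$. Pass to a subsequence along which the laws converge weakly and $p_n\to p$.

For continuous $h$ and each $j$, we have $|\operatorname{Cov}(h(U),\mathbf 1_{\{W=j\}})|\le\|h\|_\infty\mathbb E\rho\to0$. So $U$ is hidden under the limit law. The quantity $v_p$ is continuous in $p$ and the law, because $\mathbb P(W=j)\ge\sigma(-\alpha)^N$. By Lemma 1, the limit satisfies
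$$(K_p+\eta)\mathbb E(\theta-U)^2\le v_p\le K_p\mathbb E(\theta-U)^2.$$
Thus $\mathbb E(\theta-U)^2=0$. Lemma 1 gives $w=0$, contradicting $w\ge w_0$. □

### A.3 Proof of Theorem 1

*Proof of (i).* **Step 1 (reduce to a Bayes problem).** Let $X_e=W_e$ if $e$ is observed and $X_e=*$ otherwise. The sample space is finite, so the $\mathbb B$-valued estimators form a compact convex set on which each risk is continuous and convex.

It suffices to prove (3) on average under every finitely supported prior, with an estimator that may depend on the prior. Indeed, the minimax theorem then gives one estimator for each finite subset of $\mathbb B$. The finite intersection property gives one for all of $\mathbb B$.

Fix such a prior and any rule $k=k(\Theta^\star)$. Let $L$ be an antisymmetric best rank-$2k$ approximation of $\Theta^\star$. Put $a=\mathbb E\varsigma_k^2$ and $\bar k=\mathbb Ek$. Let $R(p)\le\alpha^2M^2$ be the Bayes risk in the $(p,N)$ design. Fix $\eta\in(0,1/4]$ and $\xi\in(0,1)$.

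**Step 2 (a pilot estimate).** Place each pair in a set $S$ with probability $1/2$, independently of everything else. Let $X'$ be the data with all pairs outside $S$ erased. These data follow the $(p/2,N)$ design, so $G=\mathbb E[\Theta^\star\mid X']$ has Bayes risk $R(p/2)$.

Let $G_k$ be a rank-$2k$ truncated singular value decomposition of $G$, and set $D=L-G_k$. Then $\operatorname{rank}D\le4k$ and $\|D\|_F\le2\alpha M$. Since $\|G-G_k\|_F\le\|G-L\|_F$,
$$\mathbb E\|D\|_F^2\le4\,\mathbb E\|L-G\|_F^2\le8a+8R(p/2).$$

**Step 3 (quantize the correction).** Round $\|D\|_F$ down to an integer. Replace the direction of $D$ by a nearest point of a fixed $\xi$-net from Fact 1, chosen arbitrarily if $D=0$. The resulting matrix $\widetilde D$ satisfies $\|D-\widetilde D\|_F\le\xi\|D\|_F+1$.

Let $J$ record $k$, the integer and the net point. Its entropy satisfies
$$H(J)\le\log M+\log(2\alpha M+1)+4\bar k(2M+1)\log(9/\xi)\le C_{\alpha,\xi}\,\bar kM.$$
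Let $U_e$ be $(G_k+\widetilde D)_e$ clipped to $[-\alpha,\alpha]$. It is a function of $(J,X')$. Clipping cannot increase the distance to $\Theta_e^\star$. Each pair lies outside $S$ with probability $1/2$ and is counted twice in a Frobenius norm. Hence
$$\mathbb E\sum_{e\notin S}(\Theta_e^\star-U_e)^2\le(1+\eta)\frac a4+(1+\eta^{-1})\big[16\xi^2(a+R(p/2))+2\big].\tag{11}$$

**Step 4 (sum the information).** Fix a value of $S$ and order the pairs outside it. Let $\mathcal F_e$ consist of $X'$ and the observations on the earlier pairs outside $S$. Given $(\Theta^\star,\mathcal F_e)$, the variable $U_e$ is fixed and $X_e$ is a fresh observation at logit $\Theta^\star_e$.

Apply Lemma 2 to the conditional law of $(U_e,\Theta_e^\star)$ given $\mathcal F_e$. Independent erasure multiplies mutual information by $p$. Averaging gives
$$\mathbb E\operatorname{Var}(\Theta_e^\star\mid X)\le\mathbb E\operatorname{Var}(\Theta_e^\star\mid\mathcal F_e,X_e)\le(K_p+\eta)\mathbb E(\Theta_e^\star-U_e)^2+\frac VpI(U_e;X_e\mid\mathcal F_e).$$
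By data processing, $I(U_e;X_e\mid\mathcal F_e)\le I(J;X_e\mid\mathcal F_e)$. By the chain rule, these terms sum to at most the entropy of $J$ given the value of $S$. Averaging over $S$ yields
$$\frac{R(p)}4\le(K_p+\eta)\,\mathbb E\sum_{e\notin S}(\Theta_e^\star-U_e)^2+\frac VpH(J).\tag{12}$$

**Step 5 (solve the recursion).** Choose $\xi$ with $64(K_0+\eta)(1+\eta^{-1})\xi^2\le\eta$. Note that $(K_p+\eta)(1+\eta)+\eta\le K_p+4K_0\eta\le2K_0$. Combining (11) and (12) gives, for every $p\in(0,1]$,
$$R(p)\le(K_p+4K_0\eta)a+\eta R(p/2)+C'\bar kM/p,$$
where $C'$ depends only on $N,\alpha,\eta$. Iterate this inequality, using $2\eta\le1/2$ and the boundedness of $R$. We obtain
$$R(p)\le(K_p+7K_0\eta)a+2C'\bar kM/p.$$
Take $\eta=\min\{1/4,\varepsilon/(7K_0)\}$ and $C_{N,\alpha,\varepsilon}=2C'$. Finally, let $k(\Theta^\star)$ attain the minimum in (3). □

*Proof of (ii).* **Step 1 (the prior).** Choose a law with $U$ hidden and $v_p>K\mathbb E(\theta-U)^2$. For $p'$ near $p$, the difference $v_{p'}-K\mathbb E(\theta-U)^2$ is at least some $\kappa>0$.

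Split the models into groups of sizes $\lfloor M/2\rfloor$ and $\lceil M/2\rceil$. Draw $U$ once. Given $U$, draw each logit from the first group to the second independently from the conditional law of $\theta$. Set the logits within groups to zero.

**Step 2 (compare the errors).** Let $n=2\lfloor M/2\rfloor\lceil M/2\rceil\ge M^2/3$. The antisymmetric matrix equal to $U$ from the first group to the second, and zero within groups, lies in $\mathbb D_1$. So $\mathbb Eb_1^2\le n\,\mathbb E(\theta-U)^2$.

Fix a pair $e$ between the groups. Given $U$, the other observations are independent of $(\Theta^\star_e,X_e)$, and their law does not depend on $U$. They are therefore independent of $(\Theta^\star_e,X_e)$ unconditionally. Thus the Bayes error at $e$ is $v_{p'}$. The prior average of the risk minus $Kb_1^2$ is at least $\kappa M^2/3$. □

## B THE SIZE OF THE FACTOR

### B.1 Tail terms

The next lemma is used for both Theorems 2 and 3.

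**Lemma 3 (Tail terms).** *Let $n\ge1$, $x=1/(n\gamma)>1$ and $\beta\ge1$. Let $g$ be nonincreasing and continuously differentiable on $[-\alpha,\alpha]$, with*
$$\beta^{-1}\min\{1,ne^{-u}\}\le g(u)\le\beta,\qquad|g'|\le\beta g.$$
*Define $\chi$ by (4) with this $x$ and $g$. For $z\ge0$ and $u,\theta\in[-\alpha,\alpha]$,*
$$\partial_u\chi(u,z)\ge\sqrt x\,\frac{|g'(u)|}{\sqrt{g(u)}},\qquad0\le\int_\theta^u\chi(v,g(\theta))\,dv\le C_\beta\Phi(x)(u-\theta)^2.$$

*Proof.* **Step 1 (slope).** We have $\partial_u\chi=\sqrt x\,|g'|(zg^{-3/2}+g^{-1/2})$. Since $\chi(\theta,g(\theta))=0$, the integral is nonnegative. Write $h=|u-\theta|$ and $h_0=\log(e+x)/(2\beta)$.

**Step 2 (short intervals).** Suppose $h\le h_0$. For $v$ between $\theta$ and $u$, put $\bar g=\max\{g(\theta),g(v)\}$. Then $|g(\theta)-g(v)|\le\beta h\bar g$ and $\bar g\le\min\{\beta,e^{\beta h}g(v)\}$. The integral is at most
$$2\beta^{3/2}\sqrt x\,e^{\beta h/2}h^2\le2\beta^{3/2}\sqrt x\,(e+x)^{1/4}h^2\le C_\beta\Phi(x)h^2.$$

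**Step 3 (long intervals).** Suppose $h>h_0$. We have $|\chi(v,g(\theta))|\le2\beta^{3/2}\sqrt x\,(1+\sqrt{e^v/n})$ and $e^\alpha/n\le x$. The integral is at most
$$2\beta^{3/2}(\sqrt x\,h+2x)\le2\beta^{3/2}\big(\sqrt x/h_0+2x/h_0^2\big)h^2\le C_\beta\Phi(x)h^2.\qquad\square$$

### B.2 Laws with matching moments

**Lemma 4 (Hiding a shift).** *Let $d\in\{1,\dots,N\}$ and suppose $t:=64Nd\gamma\le1/16$. There are laws $\mu_0,\mu_1$ on $[0,\alpha]$ and points $u_0,u_1\in[0,\alpha]$ such that*
$$u_0-u_1\ge\log2,\qquad\mathbb E_{\mu_b}(\theta-u_b)^2\le Ct\log^2(1/t)\quad(b=0,1).$$
*The two induced laws of $W$ are within total variation $24N\gamma2^{-d}$. They coincide if $d=N$.*

*Proof.* **Step 1 (interpolation).** We use the coordinate $y=\sigma(-\theta)$. Let $y_0=\sigma(-\alpha)\le2\gamma$ and $y_j=y_0(1+j^2/t)$ for $1\le j\le d$. Then
$$2y_0<y_j\le2y_0j^2/t\le d/(16N).$$
The Lagrange weights for evaluating at $2y_0$ from the nodes $y_0,\dots,y_d$ are $w_j=\prod_{i\ne j}(t-i^2)/(j^2-i^2)$. We have $w_0>0$, and for $j\ge1$,
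$$|w_j|\le\frac t{j^2}\prod_{1\le i\le d,\,i\ne j}\frac{i^2}{|j^2-i^2|}=\frac t{j^2}\cdot\frac{2(d!)^2}{(d-j)!(d+j)!}\le\frac{2t}{j^2}.$$
The signed measure $\sum_jw_j\delta_{y_j}-\delta_{2y_0}$ annihilates polynomials of degree at most $d$. Its positive and negative parts have the same mass, which is at least one. Normalize them to obtain $\mu_0$ and $\mu_1$.

These laws share their first $d$ moments in $y$. Apart from an atom at $y_0$ or $2y_0$ respectively, each charges only the points $y_j$ with $j\ge1$, with mass at most $2t/j^2$.

**Step 2 (distances).** Let $u_0=\alpha$, and let $u_1$ be the logit corresponding to $2y_0$. Then $u_0-u_1\ge\log2$. The logit corresponding to $y_j$ is within $\log(2y_j/y_0)\le\log(4j^2/t)$ of both. The variance bound follows by summing $2tj^{-2}\log^2(4j^2/t)$ over $j$.

**Step 3 (total variation).** We have $\mathbb E_{\mu_b}y\le2y_0+4dy_0\le12d\gamma$. Hence $\mathbb E_{\mu_b}y^m\le12d\gamma\,(d/(16N))^{m-1}$. Expand
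$$\mathbb P(N-W=r\mid y)=\sum_{m=r}^N(-1)^{m-r}\binom Nm\binom mry^m.$$
Terms with $m\le d$ agree under the two laws. Twice the total variation is therefore at most
$$\sum_{m=d+1}^N2^m\binom Nm\max_b\mathbb E_{\mu_b}y^m\le24N\gamma\sum_{s\ge d}\frac{(d/8)^s}{s!}\le24N\gamma\sum_{s\ge d}2^{-s}.$$
The first sum is empty if $d=N$. □

### B.3 Proof of Theorem 2

*Proof of (i).* **Step 1 (lower bound).** If $64N^2\gamma>1/16$, use $K_p\ge1$. Otherwise, apply Lemma 4 with $d=N$. Draw a fair bit $b$, set $U=u_b$, and draw $\theta\sim\mu_b$. Then $U$ is hidden. In the $L^2$ norm,
$$\tfrac12\log2\le\|U-\mathbb E[\theta\mid W]\|_2\le\|\theta-U\|_2+\sqrt{v_1}\le2\sqrt{K_1}\,\|\theta-U\|_2.$$
Thus $K_p\ge K_1\ge c/(t\log^2(1/t))$, which is at least a constant times $\Phi(1/(N^2\gamma))$.

**Step 2 (a monotone polynomial).** For the upper bound, let $r=\lceil N/2\rceil$, $n=r^2$ and $x=1/(n\gamma)$. With $y=\sin^2\varphi$, the Jackson kernel $\mathcal K(y)=(\sin r\varphi/(r\sin\varphi))^4$ is a polynomial in $y$ of degree $2r-2$. On $[0,1]$ it satisfies $0\le\mathcal K\le\min\{1,(ny)^{-2}\}$, and $\mathcal K\ge(2/\pi)^4$ when $ny\le1$.

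Hence $Q(y)=n\int_0^y\mathcal K$ has degree at most $N$, and
$$c\min\{1,ny\}\le Q(y)\le2\min\{1,ny\},\qquad yQ'(y)\le\min\{1,ny\}.$$
When $x>1$, the function $g(u)=Q(\sigma(-u))$ therefore satisfies Lemma 3 with an absolute $\beta$. Let $\chi$ be the corresponding function.

**Step 3 (a polynomial score).** Define $f$ by $f'(u)=\sigma(u)g(u)+\sigma(-u)g(-u)$, so that $0\le f'\le2$. With $P=\sigma(u)$,
$$\frac{df}{dP}=\frac{Q(1-P)}{1-P}+\frac{Q(P)}P.$$
Thus $f$ is a polynomial in $P$ of degree at most $N$. Set
$$\psi(u,\theta)=f(u)-f(\theta)+\mathbf 1_{\{x>1\}}\big[\chi(u,g(\theta))-\chi(-u,g(-\theta))\big].$$
We claim that $\partial_u\psi\ge c$. All three slopes are nonnegative. By symmetry, take $u\ge0$, so $y=\sigma(-u)\in[\gamma,1/2]$. If $ny\ge1$, then $f'(u)\ge c$. Otherwise $x>1$, and Lemma 3 gives $\partial_u\chi\ge c\sqrt{xny}\ge c$.

**Step 4 (exchange $U$ for an independent copy).** Let $\Psi(\theta,u)=\int_\theta^u\psi(v,\theta)\,dv$. Since $\psi(\theta,\theta)=0$, Step 3 and Lemma 3 give
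$$c(u-\theta)^2\le\Psi(\theta,u)\le C\Phi(x)(u-\theta)^2.$$
For each $u$, the difference $\Psi(\theta,u)-\Psi(\theta,0)$ is a polynomial in $\sigma(\theta)$ of degree at most $N$. Let $U$ be hidden, and let $U'$ be a copy of $U$ independent of $\theta$. Then $\mathbb E\Psi(\theta,U')=\mathbb E\Psi(\theta,U)$. Consequently,
$$\operatorname{Var}\theta\le\mathbb E(\theta-U')^2\le C\Phi(x)\,\mathbb E(\theta-U)^2.$$
Since $x\le4/(N^2\gamma)$ and $K_p\le K_0$, the upper bound follows. □

*Proof of (ii).* Lemma 1 gives the upper bounds. Let $E_N>0$ be the best uniform error in approximating $\theta$ on $[-\alpha,\alpha]$ by a polynomial in $\sigma(\theta)$ of degree at most $N$. By Fact 3, two laws share their first $N$ moments of $\sigma(\theta)$ and have means $2E_N$ apart. Choose one by a fair coin, draw $\theta$ from it, and let $U$ be its mean. Then $U$ is hidden and $\operatorname{Var}\theta=\mathbb E(\theta-U)^2+E_N^2$. So $K_0\ge1+E_N^2/\alpha^2$.

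After an affine change of variable, the function being approximated is $2\operatorname{artanh}(z/\cosh\omega)$ on $[-1,1]$. Its singularities are at $\pm\cosh\omega$. Fact 3 gives $\limsup E_N^{1/N}=e^{-\omega}=\tanh(\alpha/4)$. □

*Proof of (iii).* Call the right side $K'$. Inequality (10) gives $K'\le K_p$. Conversely, if $U$ is hidden, then $t=\bar t$ in the notation of Lemma 2. Hence $v_p\le\mathbb E(\theta-t)^2\le K'\mathbb Es^2\le K'\mathbb E(\theta-U)^2$. □

## C THE CONVEX ESTIMATOR AND ITS OPTIMALITY

### C.1 Properties of the loss

**Lemma 5 (Curvature, excess loss and noise).** *Let $\phi=\phi_N$ be as in (5). Take $u,\theta\in[-\alpha,\alpha]$, $h=|u-\theta|$ and $W\sim\operatorname{Bin}(N,\sigma(\theta))$.*

(a) *For every value of $W$, we have $\partial_u\phi(u,W)\ge1$.*

(b) *We can write $\int_\theta^u[\phi(v,W)-\phi(\theta,W)]\,dv=D_0+D_1$, where $D_0\le2h^2$, $0\le D_1\le Cxh$ and $\mathbb ED_1\le C\Phi(x)h^2$.*

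(c) *We can write $\phi(\theta,W)=\xi_0+\xi_1$ with both parts centered. They satisfy $(\mathbb E|\xi_0|^r)^{1/r}\le C\sqrt{xr}$ for $r\ge1$, $|\xi_1|\le Cx$ and $\mathbb E\xi_1^2\le Cx$.*

*Proof.* **Step 1 (the empirical logit).** Put $P=\sigma(u)$, $a=1+N\gamma$ and $z=N\min\{P,1-P\}\ge N\gamma$. With $W'\sim\operatorname{Bin}(N-1,P)$,
$$F'(u)=NP(1-P)\,\mathbb E\Big[\log\Big(1+\frac1{W'+a}\Big)+\log\Big(1+\frac1{N-1-W'+a}\Big)\Big].$$
The bound $\mathbb E(W'+1)^{-1}\le1/(NP)$ and its mirror image give $F'\le1$. The bound $\log(1+1/s)\ge1/(s+1)$ and Jensen's inequality give
$$F'(u)\ge(1-P)\frac{NP}{NP+a+1}+P\frac{N(1-P)}{N(1-P)+a+1}\ge\frac z{2z+2}\ge\frac14\min\{1,z\}.$$

**Step 2 (the tails).** Suppose $x>1$. The function $g=1-P^N$ satisfies
$$\tfrac12\min\{1,N(1-P)\}\le g\le\min\{1,N(1-P)\},\qquad|g'|=N(1-P)P^N\le g.$$
So Lemma 3 applies with $n=N$ and $\beta=4$. Also $g\ge1/(2x)$, so both $\chi$ terms in (5) are bounded by $3x$ in absolute value.

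**Step 3 (parts (a) and (b)).** If $z\ge1$, Step 1 proves (a). If $z<1$, then $x>1$, and by symmetry we may take $u\ge0$. Lemma 3 gives $\partial_u\chi\ge\sqrt{xz}\,P^N\ge1-z$. Adding $4F'\ge z$ proves (a).

For (b), let $D_0$ come from the first term of (5) and $D_1$ from the second. The indicators in (5) have means $g(\theta)$ and $g(-\theta)$, and $\chi$ is affine in its second argument. The claims follow from $F'\le1$, Step 2 and Lemma 3.

**Step 4 (part (c)).** Split $\phi(\theta,W)$ in the same way, and now put $P=\sigma(\theta)$. Each $\chi$ term is centered with variance at most $4x$, which proves the claims about $\xi_1$.

Chernoff's bound and the Bernoulli inequality $\operatorname{KL}(P'\|P)\ge(\sqrt{P'}-\sqrt P)^2$ give
$$\mathbb P\big(|\sqrt W-\sqrt{NP}|\ge s\big)\le2e^{-s^2},$$
and likewise for $N-W$. The map $s\mapsto\log(s^2+a)$ has Lipschitz constant $a^{-1/2}\le\sqrt x$. Thus $Y(W)-Y(NP)$ has $L^r$ norm at most $C\sqrt{xr}$. Centering at most doubles this norm. □

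### C.2 Proof of Theorem 3

**Step 1 (expand at the truth).** Let $Z$ be antisymmetric, with $Z_e=q_e\phi_{N_e}(\Theta^\star_e,W_e)$ on $\mathcal E$ and zero elsewhere. The weighted loss equals a constant plus
$$\tfrac12\langle Z,\Theta-\Theta^\star\rangle+\mathcal D(\Theta),$$
where $\mathcal D$ is the $q$-weighted sum of the integrals in Lemma 5(b). Lemma 5(a) gives $\mathcal D(\Theta)\ge\frac12\|\Theta-\Theta^\star\|_q^2$ on $\mathbb B$.

**Step 2 (the good event).** Split the upper triangle of $Z$ as in Lemma 5(c), and apply Lemma 6 to the symmetric dilation of each part. For a suitable $C_0$, we obtain $\|Z\|_{\rm op}\le\lambda$ with probability at least $1-\delta/2$.

Independent variables $A_e\in[0,s]$ satisfy $\mathbb E\exp(\sum A_e/s)\le\exp(2\sum\mathbb EA_e/s)$. Apply this with Markov's inequality to the terms $q_eD_1$ at $L$, taking $s=CB\max_eq_ex_e$. With probability at least $1-\delta/2$,
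$$\mathcal D(L)\le C(\bar\Phi q_{\max}B^2+B\zeta)\le C'(\bar\Phi q_{\max}B^2+\zeta^2/\nu),\tag{13}$$
where $C'$ is absolute. The last step uses $B\zeta\le\nu B^2+\zeta^2/\nu$ and $\nu\le q_{\max}$. We work on the intersection of the two events.

**Step 3 ($L$ is nearly optimal).** Take $\Theta\in\mathbb B$ and $\Upsilon=\Theta-L$. Norm duality and Fact 2 give
$$\mathcal J(L)-\mathcal J(\Theta)\le\mathcal D(L)-\mathcal D(\Theta)+\tfrac\lambda2\big(3\|\Upsilon'\|_*-\|\Upsilon''\|_*\big).\tag{14}$$
If the last term is positive, RSC applies to $\Upsilon$. That term is then at most
$$3\lambda\sqrt{2k/\nu}\,\|\Upsilon\|_q\le\tfrac14\|\Upsilon\|_q^2+18\lambda^2k/\nu\le\mathcal D(\Theta)+\mathcal D(L)+18\lambda^2k/\nu.$$
In either case, $\mathcal J(L)-\mathcal J(\Theta)\le2\mathcal D(L)+18\lambda^2k/\nu$. By (13), this is at most $\Delta_0$ for a suitable $C_1$. So $L$ is feasible in (6).

**Step 4 (the error bound).** Now put $\Upsilon=\widehat\Theta-L$. Feasibility of $L$ gives $\|\widehat\Theta\|_*\le\|L\|_*$. Fact 2 then gives $\|\Upsilon''\|_*\le\|\Upsilon'\|_*$, so RSC applies. By Lemma 5(a),
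$$\min_{\mathbb B}\mathcal J\le\mathcal J\Big(\frac{\widehat\Theta+L}2\Big)\le\min_{\mathbb B}\mathcal J+\Delta-\frac18\|\Upsilon\|_q^2.$$
Hence $\|\Upsilon\|_F^2\le16\Delta/\nu$. The triangle inequality gives the first bound and (7).

**Step 5 (complete designs).** Here $\|X\|_q^2\ge\frac\nu2\|X\|_F^2$ for every antisymmetric $X$, with $\nu=q_{\min}$. If $\Delta=0$, then $\widehat\Theta$ minimizes $\mathcal J$. With $E=\|\widehat\Theta-\Theta^\star\|_F$, inequality (14) gives
$$\tfrac\nu4E^2\le\mathcal D(L)+3\lambda\sqrt k\,(E+B).$$
Solving for $E$ and using (13) proves (7). □

### C.3 Proof of Theorem 4

**Step 1 (reductions).** Theorems 1(ii) and 2(i) give $K\ge K_1\ge\max\{1,c\Phi(1/(N^2\gamma))\}$. Let $d=\lceil\log_2(C_2\Gamma)\rceil$, where $C_2\ge2$ is an absolute constant chosen below. If $d>N$, the preceding bound suffices.

Otherwise $d\le C\min\{N,\log(e\Gamma)\}$, so it is enough to prove $K\ge c\Phi(1/t)$ for $t=64Nd\gamma$. Since $K\ge1$, we may assume $t\le1/16$ and apply Lemma 4.

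**Step 2 (the prior).** Let $m=\lfloor2^d/(48N\gamma)\rfloor\ge2^d/(96N\gamma)$. Take $k$ large and $M=2km$. Split the models into halves, and split the second half into $k$ groups of size $m$.

For each model $i$ in the first half and each group, draw an independent fair bit $b$. For $j$ in that group, set $L_{ij}=u_b$ and draw $\Theta^\star_{ij}\sim\mu_b$ independently. Extend both matrices antisymmetrically, with zeros within each half. Then $L\in\mathbb D_k$ and
$$\mathbb Eb_k^2\le\mathbb E\|L-\Theta^\star\|_F^2\le CM^2t\log^2(1/t).$$

**Step 3 (the bits cannot be recovered).** Each bit affects only $m$ observations, which are independent of the remaining data. Their two joint laws are within total variation $24mN\gamma2^{-d}\le1/2$. The two-point bound gives $\mathbb E(\widehat\Theta_{ij}-L_{ij})^2\ge(\log2)^2/8$ for every entry between the halves. With $c_0=(\log2)^2/16$,
$$c_0M^2\le2\,\mathbb E\|\widehat\Theta-\Theta^\star\|_F^2+2\,\mathbb E\|L-\Theta^\star\|_F^2\le C(K+1)M^2t\log^2(1/t)+96\,\Gamma2^{-d}M^2.$$
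Take $C_2=192/c_0$, so that the last term is at most $c_0M^2/2$. Then $2K\ge K+1\ge c/(t\log^2(1/t))$, as required. □

## D SUPPORTING RESULTS

**Fact 1 (Candès & Plan, 2011, Lemma 3.1).** For $\xi\in(0,1)$, the $M\times M$ matrices of rank at most $r$ and Frobenius norm one have a Frobenius $\xi$-net of size at most $(9/\xi)^{(2M+1)r}$.

**Fact 2 (Decomposability; Anonymous, 2026, Lemma 9).** With $L,\Upsilon',\Upsilon''$ as in Section 2,
$$\|L+\Upsilon\|_*\ge\|L\|_*+\|\Upsilon''\|_*-\|\Upsilon'\|_*,\qquad\|\Upsilon'\|_*\le2\sqrt k\,\|\Upsilon\|_F.$$

**Fact 3 (Polynomial approximation).** Let $E_N$ be the best uniform error in approximating a continuous $f$ on $[-1,1]$ by polynomials of degree at most $N$. There are two probability laws on $[-1,1]$ with the same first $N$ moments whose expectations of $f$ differ by $2E_N$ (see Wu & Yang, 2016). For analytic $f$, Bernstein's theorem gives $\limsup E_N^{1/N}=1/R$. Here $R$ is the sum of the semi-axes of the largest ellipse with foci $\pm1$ inside which $f$ extends analytically (DeVore & Lorentz, 1993, Chapter 7).

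**Fact 4 (Bandeira & van Handel, 2016, Corollaries 3.9 and 3.12 and Remark 3.13).** Let $X$ be a symmetric $n\times n$ matrix with independent centered entries on and above the diagonal. Put $v=\max_i\sum_j\mathbb EX_{ij}^2$. Suppose the entries are all bounded by $s$, or all Gaussian with standard deviation at most $s$. Then $\mathbb P(\|X\|_{\rm op}\ge C\sqrt v+t)\le ne^{-t^2/(Cs^2)}$ for $t\ge0$.

**Lemma 6 (Noise matrices).** *Let $n\ge2$, $\delta\in(0,1)$, and let $X$ be symmetric with independent centered entries on and above the diagonal. With probability at least $1-\delta$,*
$$\|X\|_{\rm op}\le C\big(\sqrt v+s\sqrt{\log(n/\delta)}\big)$$
*in either of the following cases:*

(a) *$|X_{ij}|\le s$ and $v=\max_i\sum_j\mathbb EX_{ij}^2$;*

(b) *$(\mathbb E|X_{ij}|^r)^{1/r}\le s_{ij}\sqrt r$ for all $r\ge1$, with $s=\max s_{ij}$ and $v=\max_i\sum_js_{ij}^2$.*

*Proof.* Case (a) is Fact 4. For (b), let $X'$ be an independent copy of $X$. Let $\widetilde X$ be symmetric with independent centered Gaussian entries of standard deviations $s_{ij}$. The odd moments of each entry of $X-X'$ vanish. Its even moments are bounded by those of the corresponding entry of $C\widetilde X$. Expanding the trace gives
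$$\mathbb E\|X\|_{\rm op}^{2r}\le\mathbb E\operatorname{tr}(X-X')^{2r}\le C^{2r}\mathbb E\operatorname{tr}\widetilde X^{2r}\le nC^{2r}\mathbb E\|\widetilde X\|_{\rm op}^{2r}.$$
Take $r=\lceil\log(n/\delta)\rceil$. Fact 4 gives $(\mathbb E\|\widetilde X\|_{\rm op}^{2r})^{1/(2r)}\le C(\sqrt v+s\sqrt r)$. Markov's inequality completes the proof. □
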